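# The Fate of Axonal Membrane Waves: A Sharp Threshold for Dense Blow-Up in the Wiener Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

Galinsky and Frank describe the action potential as a wave that is excited by a potential-dependent conductivity tensor and then saturates. We ask whether their field equation provides this saturation. We consider axisymmetric, axially periodic fields in a cylindrical membrane of any thickness with clamped faces. Fields are measured in the Wiener norm, the total amplitude of their wave modes, in which the equation is well posed.

For tensors that are affine in the potential and positive definite at zero potential, there is a sharp alternative. If the tensor is also positive definite at the outer face, the resting state is locally exponentially stable. Otherwise the initial states that blow up in finite time are dense. They contain an open dense set whenever the radial conductivity depends on the potential. The nilpotent tensor of Galinsky and Frank is in the blow-up regime once its nonlinear conductivity is twice its linear conductivity.

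Higher-order terms do not restore stable spiking. For any entire conductivity law with a negative direction at the outer face, no global solution is Lyapunov stable in this norm.

## I. INTRODUCTION

In the Hodgkin–Huxley model [1], gating variables both start a spike and end it. Galinsky and Frank [2], building on their theory of brain waves [3], proposed a description based on charge continuity and an instantaneous, anisotropic Ohm's law. The term of their conductivity tensor that is linear in the potential is nilpotent, a choice intended to prevent net gain or loss of energy. Their spikes are computed from a reduced equation for one wave amplitude, in which a nonlinear term limits the growth.

This leaves a question about the field equation itself. *Once the membrane can amplify a wave, how large is the set of states for which the amplification stops?* We show that, for affine tensors whose radial entry depends on the potential, even the set of states that exist for all time is nowhere dense in the Wiener norm.

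Blow-up for suitable data is known for related equations. Al'shin, Korpusov and Sveshnikov [4] give sufficient conditions for many Sobolev-type equations for electric potentials. After inversion of the Laplacian, our equation combines a quadratic nonlinearity with a singular integral of order zero. It thus resembles the explicitly solvable one-dimensional model of Constantin, Lax and Majda [5], and the multidimensional stretching equations for which Bianchini and Elgindi [6] construct singular solutions. For the two-dimensional Euler equation, Alazard and Said [7] prove generic creation of small scales, which takes infinite time. Here we obtain finite-time blow-up near *every* state, with a time bound independent of that state, and an exact condition for this to happen. We know of no earlier result of this kind for the membrane equation or its multidimensional relatives.

The mechanism is located at the outer face. All solutions have the same potential there, so the same thin oscillating layer can be attached to any of them. Making the layer thinner does not increase its Wiener norm.

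Several tools are borrowed. Geometric optics in the Wiener algebra is due to Joly, Métivier and Rauch [8]. The localization lemma is a form of Ditkin's property [9]. Nonlocal Riccati equations are linearized in a similar way by Sarria and Saxton [10]. The passage to smooth perturbations follows the strategy of Grenier [11].

## II. THEORY

We first write the field equation as an ordinary differential equation in a Banach algebra and state the results. A linear analysis then settles the stable case. The nonlinear analysis reduces thin layers to an equation in one phase variable, and the last subsections prove blow-up and instability. Two technical lemmas are proved in the Appendix.

### A. The charge continuity equation

Fix $R>1$ and $L>0$. The membrane is $\Omega=I\times(\mathbb R/L\mathbb Z)$, where $I=[1,R]$, with points $\mathbf x=(r,z)$. We use
$$\nabla=(\partial_r,\partial_z),\qquad \nabla\cdot J=r^{-1}\partial_r(rJ_r)+\partial_zJ_z,\qquad \Delta=\nabla\cdot\nabla .$$
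Integrals over $\Omega$ carry the measure $r\,dr\,dz$. With the normalization and the perfectly conducting surroundings of [2], the potential satisfies
$$\partial_t\Delta\phi=-\nabla\cdot\big(\Sigma(\phi)\nabla\phi\big),\qquad \phi|_{r=1}=0,\quad \phi|_{r=R}=1. \tag{1}$$

The entries of the $2\times2$ matrix $\Sigma$ are always assumed to be entire functions, real on the real axis. No symmetry is assumed. Put $K(u)=\int_0^u\Sigma$. For a matrix field $F$, let $\mathcal DF$ be the divergence of the vector $\partial_jF_{ij}$, with summation over repeated indices. The right side of (1) is then $-\mathcal DK(\phi)$.

### B. The conductivity tensor

The deciding quantity is
$$\gamma=-\min_{|n|=1}n\cdot\Sigma(1)n,$$
and from now on $n$ denotes a minimizing unit vector.

By an *affine law* we mean
$$\Sigma(\phi)=\Sigma_0+\phi\Sigma_1,\qquad \sigma_0:=\min_{|e|=1}e\cdot\Sigma_0e>0 .$$
For such a law write
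$$a=\Sigma_{rr}(1),\qquad b=(\Sigma_1)_{rr},\qquad \beta=-n\cdot\Sigma_1n=\gamma+n\cdot\Sigma_0n .$$
If $\gamma\ge0$, then $\beta>0$, and we define
$$\tau(\rho)=\int_\rho^\infty\frac{du}{\gamma u+\beta u^2/2}=\frac1\gamma\ln\Big(1+\frac{2\gamma}{\beta\rho}\Big). \tag{2}$$
For $\gamma=0$ this is $2/(\beta\rho)$.

The tensor of [2] is
$$\Sigma_0=\sigma\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad
\Sigma_1=\sigma h\begin{pmatrix}s_\perp xy&-s_\parallel x^2\\ s_\parallel y^2&-s_\perp xy\end{pmatrix}, \tag{3}$$
with $\sigma,h>0$, $0<\epsilon<1$, $x,y\ge0$, $\max(x,y)=1$ and $s_\perp,s_\parallel=\pm1$. Thus $b\ne0$ exactly when $xy\ne0$.

The symmetric part of $\Sigma(1)$ has positive trace. Computing its determinant shows that $\gamma\ge0$ if and only if
$$\tfrac14h^2(x^2+y^2)^2+(1-\epsilon)s_\perp xy\,h-\epsilon\ \ge\ 0. \tag{4}$$
With $u=h(x^2+y^2)/2$, the left side is at least $(u-1)(u+\epsilon)$. Hence (4) holds for all $h\ge2$, and strictly for $h>2$. In [2], $h$ is written $\hat V\hat\Sigma$, and the regime of interest is $\hat\Sigma\gg1$.

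### C. Solutions to the field equations

For a function on $I$, let $\|f\|_A$ be the infimum of $\int|g|$ over all representations $f(r)=\int_{\mathbb R}g(\xi)e^{i\xi r}d\xi$ valid on $I$. The Wiener algebra $X$ consists of the functions
$$f=\sum_{k\in(2\pi/L)\mathbb Z}f_k(r)e^{ikz}\qquad\text{with}\qquad \|f\|=\sum_k\|f_k\|_A<\infty .$$
It is a Banach algebra, and $\|f\|_\infty\le\|f\|$. A *wave vector* is a pair $\zeta=(\xi,k)\in\mathbb R\times(2\pi/L)\mathbb Z$. Multiplication by $e^{i\zeta\cdot\mathbf x}$ is an isometry of $X$.

Let $X_0$ be the subspace of functions vanishing on both faces. The state space $\mathcal M$ is the set of real $f\in X$ with the boundary values in (1). It is complete. Smooth functions are dense in it, as one sees by truncating the frequencies and correcting the two traces.

**Lemma 1.** *Let $S(r)$ be a smooth complex matrix function on $I$. Suppose that, for some $c>0$, all $\zeta\in\mathbb R^2$ and all $v\in H^1_0(\Omega)$,*
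$$\operatorname{Re}\,\zeta\cdot S\zeta\ge c|\zeta|^2,\qquad \operatorname{Re}\int\partial_j(S_{ij}v)\,\partial_iv^*\ge c\int|\nabla v|^2 .$$
*Then for every $F$ with entries in $X$, the equation $\mathcal D(Sv)=\mathcal DF$ has a unique distributional solution $v\in X_0$, and $\|v\|\le C\|F\|$.*

Taking $S$ to be the identity shows that $\mathcal G=\Delta^{-1}\mathcal D$, with zero boundary values, is bounded into $X_0$. Equation (1) becomes
$$\partial_t\phi=-\mathcal GK(\phi). \tag{5}$$
The right side is Lipschitz on bounded sets. Each state therefore has a unique solution on a maximal interval $[0,T_{\max})$. The set $\{T_{\max}>T\}$ is open, and on it the solution up to time $T$ depends continuously on the state. We say that a state *blows up* if $T_{\max}<\infty$.

For a smooth state, blow-up means that the potential itself becomes unbounded. Indeed, for $m\ge2$ we have $H^m\subset X$, the operator $\mathcal G$ is bounded on $H^m$ by elliptic regularity, and $\|K(\phi)\|_{H^m}\le C(\|\phi\|_\infty)\|\phi\|_{H^m}$. So a smooth solution continues for as long as it is bounded.

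**Theorem 1.** *Let $\Sigma$ be an affine law.*

*(a) If $\gamma<0$, there is a radial resting state that is locally exponentially stable in $\mathcal M$.*

*(b) If $\gamma\ge0$ and $T>\tau(\rho)$, every open ball of radius $\rho$ in $\mathcal M$ contains a state with $T_{\max}\le T$.*

*(c) If in addition $b\ne0$, every such ball contains a nonempty open set of states with $T_{\max}\le T$.*

*Thus blow-up is dense if and only if $\gamma\ge0$. In case (c) it occurs on an open dense set.*

When $a>0$, the radial conductivity is positive on $[0,1]$. There is then a smooth resting state $\phi^0$, with values in $[0,1]$, defined by
$$K_{rr}(\phi^0(r))=K_{rr}(1)\,\frac{\ln r}{\ln R}. \tag{6}$$
Near this state the perturbations can be small with any number of derivatives, and the time bound is asymptotically sharp.

**Theorem 2.** *Let $\Sigma$ be an affine law with $\gamma>0$, $a>0$ and $b\ne0$. For every $m$, there are smooth states arbitrarily close to $\phi^0$ in $C^m$ that blow up. Moreover,*
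$$\inf_{\|f-\phi^0\|<\rho}T_{\max}(f)\sim\gamma^{-1}\ln(1/\rho)\qquad(\rho\to0).$$

For the tensor (3), these hypotheses hold when $h>2$, $xy\ne0$ and $s_\perp=1$. This is the sign that [2] assigns to myelinated axons.

The last theorem allows higher-order terms in the conductivity.

**Theorem 3.** *Let $\Sigma$ be entire, with $\gamma>0$. Then no global solution is Lyapunov stable in $\mathcal M$. There is also $H>0$ such that every state in a residual subset of $\mathcal M$ either blows up or satisfies*
$$|\phi(r_j,z_j,t_j)-1|>H\qquad\text{along a sequence with } r_j\to R,\ t_j\to\infty .$$
*In particular, the states whose orbits are global and precompact in $C(\Omega)$ form a meagre set.*

That meagre set contains every state that converges uniformly to a steady state, a traveling wave or a periodic spike train.

### D. Linear wave analysis

Consider an affine law with $a>0$. The linearization of (5) at $\phi^0$ is the bounded operator $\mathcal Lv=-\mathcal G(\Sigma(\phi^0)v)$ on $X_0$. The equation $(\lambda-\mathcal L)v=f$ is equivalent to
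$$\mathcal D(Sv)=\Delta f,\qquad S=\lambda\,\mathrm{Id}+\Sigma(\phi^0).$$

Put $\gamma_*=\max(\gamma,-\sigma_0)$. Since $\Sigma(\phi^0)$ is a convex combination of $\Sigma(0)$ and $\Sigma(1)$, its symmetric part is at least $-\gamma_*$. Integration by parts gives
$$\operatorname{Re}\int\partial_j(S_{ij}v)\,\partial_iv^*=\operatorname{Re}\int\nabla v^*\cdot S\nabla v-\frac12\int|v|^2\,b\,\Delta\phi^0 .$$
By (6), $\Delta K_{rr}(\phi^0)=0$, and so
$$-b\,\Delta\phi^0=\frac{b^2(\partial_r\phi^0)^2}{\Sigma_{rr}(\phi^0)}\ge0 .$$

Lemma 1 therefore applies whenever $\operatorname{Re}\lambda>\gamma_*$, so the spectrum of $\mathcal L$ lies in $\operatorname{Re}\lambda\le\gamma_*$. As $\mathcal L$ is bounded,
$$\|e^{t\mathcal L}\|\le C_\Lambda e^{\Lambda t}\qquad(t\ge0,\ \Lambda>\gamma_*). \tag{7}$$

If $\gamma<0$, then $a>0$ and $\gamma_*<0$. The remainder in (5) is quadratic, so the principle of linearized stability proves **Theorem 1(a)**. ∎

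### E. Non-linear wave analysis

The *residual* of a $C^1$ curve $\tilde\phi(t)$ in $\mathcal M$ is $\partial_t\tilde\phi+\mathcal GK(\tilde\phi)$. Gronwall's inequality gives the following approximation principle. Suppose a sequence of curves is bounded in $C([0,T];X)$ and its residuals tend to zero there. Then the solutions with the same initial states eventually exist on $[0,T]$, and their distance from the curves tends to zero uniformly.

Residuals will be estimated with the next lemma.

**Lemma 2.** *(i) For $f\in C_c^\infty((1,R))$, a constant matrix $M$ and a wave vector with $|\zeta|\ge1$,*
$$\Big\|\mathcal G(Mfe^{i\zeta\cdot\mathbf x})-\frac{\zeta\cdot M\zeta}{|\zeta|^2}fe^{i\zeta\cdot\mathbf x}\Big\|\le\frac{C|M|\,\|f\|_{C^5}}{|\zeta|}.$$

*(ii) Let $r_0\in I$ and $\chi_1\in C_c^\infty(\mathbb R)$. If $f\in X$ vanishes on $r=r_0$, then $\|f\,\chi_1((r-r_0)/w)\|\to0$ as $w\to0$. The convergence is uniform on compact sets of such $f$. For smooth $f$ the norm is $O(w)$.*

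We fix three objects for the rest of the paper.

- A smooth function $\chi(s)=\int\hat\chi(\xi)e^{i\xi s}d\xi$, supported in $[-1,1]$, with $\chi\ge0$, $\hat\chi\ge0$ and $\chi(0)=1$.
- The functions $p_J(\theta)=\cos^{2J}(\theta/2)$. Their Fourier coefficients are binomial weights with sum one, and $\|p_J\|_2\to0$ as $J\to\infty$.
- Wave vectors $\zeta_N=Nn+O(1)$ whose axial components are nonzero.

#### 1. Layers at the outer face

A *profile* is a smooth real function $V(s,\theta)=\sum_jV_j(s)e^{ij\theta}$ supported in $|s|\le1$. Its mean in $\theta$ is written $\langle V\rangle$. For large $N$ define
$$V^N(\mathbf x)=V\Big(\frac{r-r_N}{w},\ \zeta_N\cdot\mathbf x\Big),\qquad w=N^{-1/6},\quad r_N=R-2w .$$
Then $V^N\in X_0$, and its norm is bounded independently of $N$:
$$\|V^N\|\le\sum_j\|\hat V_j\|_{L^1}\le C\|V\|_{C^3}. \tag{8}$$
For $V=\rho\chi(s)p_J(\theta)$, the middle expression equals $\rho$.

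Put
$$P(v)=-n\cdot\big(K(1+v)-K(1)\big)n,\qquad Q(v)=K_{rr}(1+v)-K_{rr}(1).$$
The *layer equation*, for a continuous periodic function $v(\theta,t)$, is
$$\partial_tv=P(v)+d(t),\qquad d(t)=-\langle P(v)+Q(v)\rangle. \tag{9}$$

A profile evolves by (9) separately for each $s$. Let $T_V$ be the infimum of the resulting lifespans. If it is finite, it is attained, because the lifespan is lower semicontinuous in $s$. The tame product estimate shows that $C^m$ regularity in $(s,\theta)$ persists while $V$ is bounded. So $V(t)$ remains a profile for $t<T_V$.

**Proposition 3.** *Let $\Phi$ be any solution of (5) on $[0,t_1]$, and let $V$ be an evolving profile with $T_V>t_1$. For large $N$, the solution $\phi_N$ starting from $\Phi(0)+V^N(0)$ exists on $[0,t_1]$, and*
$$\sup_{0\le t\le t_1}\|\phi_N-\Phi-V^N\|\to0 .$$

*Proof.* For a matrix profile $F$ put
$$\mathcal G_\infty F=n\cdot(F-\langle F\rangle)n+\langle F_{rr}\rangle .$$
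On a radial matrix field that vanishes at the faces, $\mathcal G$ returns exactly the $rr$ entry. This treats the zeroth harmonic of $F^N$. To the other harmonics apply Lemma 2(i), using $N^{-1}w^{-5}=w$ and $\zeta_N/|\zeta_N|=n+O(1/N)$. Summation gives
$$\|\mathcal GF^N-(\mathcal G_\infty F)^N\|\le Cw\|F\|_{C^7}.$$

Take $F=K(1+V)-K(1)$, so that (9) reads $\partial_tV=-\mathcal G_\infty F$. The residual of $\Phi+V^N$ is
$$\mathcal R_N=\mathcal G\big[K(\Phi+V^N)-K(\Phi)-K(1+V^N)+K(1)\big]+\mathcal GF^N-(\mathcal G_\infty F)^N .$$
The square bracket equals
$$(\Phi-1)V^N\int_0^1\!\!\int_0^1\frac{d\Sigma}{d\phi}\big(1+\alpha(\Phi-1)+\alpha'V^N\big)\,d\alpha\,d\alpha' .$$
Choose $\chi_1\in C_c^\infty(\mathbb R)$ equal to one on $[-3,-1]$. By (8),
$$\|\mathcal R_N(t)\|\le C\Big(w+\big\|(\Phi(t)-1)\,\chi_1((r-R)/w)\big\|\Big)\|V(t)\|_{C^7}, \tag{10}$$
where $C$ depends on $\Phi$ and $V$ only through bounds for $\|\Phi(t)\|$ and $\|V(t)\|_{C^7}$.

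The functions $\Phi(t)-1$ form a compact set and vanish on $r=R$. Lemma 2(ii) and the approximation principle finish the proof. ∎

#### 2. Growth within a layer

For a narrow peak the term $d(t)$ is small, so the peak grows almost freely.

**Lemma 4.** *Suppose $0<\rho<H$, $P>0$ on $[\rho,H]$, and $T>\int_\rho^Hdu/P(u)$. There is $\eta>0$ with the following property. No solution of (9) with $\max v(0)\ge\rho$ and $\|v(0)\|_2\le\eta$ exists and satisfies $\|v\|_\infty\le H$ throughout $[0,T]$.*

*Proof.* For such a solution, $|P(v)|+|Q(v)|\le C|v|$. Gronwall's inequality gives $\|v\|_2\le C\eta$, and hence $|d|\le C\eta$. At a point where $v(0)$ is maximal, $\partial_tv\ge P(v)-C\eta$. For small $\eta$ this carries $v$ above $H$ before time $T$. ∎

When $b\ne0$, the growth continues to a singularity that is visible in the mean.

**Lemma 5.** *Let $\Sigma$ be affine, with $\gamma\ge0$ and $b\ne0$.*

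*(i) Given $\rho,B>0$ and $T>\tau(\rho)$, there is $\eta>0$ such that every solution of (9) with*
$$\max v(0)\ge\rho,\qquad \|v(0)\|_\infty\le B,\qquad \|v(0)\|_2\le\eta$$
*has lifespan at most $T$.*

*(ii) If $v(0)$ is Lipschitz and the lifespan $T_v$ is finite, then $-b\langle v\rangle\to+\infty$ as $t\to T_v$.*

*Proof.* Here $P=\gamma v+\beta v^2/2$ and $Q=av+bv^2/2$. The quantity $\mu=-b\langle v\rangle$ satisfies
$$\dot\mu+a\mu=\tfrac12b^2\langle v^2\rangle\ge\tfrac12\mu^2. \tag{11}$$

(i) Suppose $v$ exists on $[0,T]$. Write $\tau=\tau(\rho)$ and fix $T_1\in(\tau,T)$. The constants below do not depend on $\eta$.

We have $\mu(T_1)\le C$, since otherwise the inequality in (11) forces blow-up before $T$. Integrating the equality in (11) then bounds $\int_0^{T_1}\langle v^2\rangle dt$. Consequently $\int_0^{T_1}|d|\,dt\le C_1$. As $P$ is bounded below, $v\ge-C$ on $[0,T_1]$.

Suppose $v(\theta,t_0)\ge C_1+U$ for some $U>0$ and $t_0\le\tau$. Then, on $[t_0,T_1]$, the function $v(\theta,\cdot)$ stays positive and satisfies
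$$v(\theta,t)\ge U+\frac\beta2\int_{t_0}^tv(\theta,t')^2dt' .$$
This requires $U\le2/(\beta(T_1-\tau))$.

Hence $\|v\|_\infty\le H$ on $[0,\tau]$ for some $H>\rho$ independent of $\eta$. Since $\tau>\int_\rho^Hdu/P$, this contradicts Lemma 4 for small $\eta$.

(ii) By (11), it suffices to show that $\int_0^{T_v}\langle v^2\rangle dt=\infty$. Suppose the integral is finite. Then $\langle v\rangle$ is bounded, $d$ is integrable, and $v$ is bounded below. So $\langle|v|\rangle$ is bounded.

Put $g_2=\exp(-\frac\beta2\int_0^tv)$ and $g_1=vg_2$. These satisfy
$$\dot g_1=\gamma g_1+d\,g_2,\qquad \dot g_2=-\tfrac\beta2g_1 .$$
The coefficients are integrable in time and independent of $\theta$. As $t\to T_v$, the pair therefore converges uniformly to Lipschitz functions of $\theta$ with no common zero.

Since $v=g_1/g_2$ is unbounded, the limit of $g_2$ vanishes at some $\theta_0$. Near that point, $\liminf_{t\to T_v}|v|\ge c/|\theta-\theta_0|$. By Fatou's lemma $\langle|v|\rangle\to\infty$, a contradiction. ∎

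### F. Blow-up of waves

In this subsection $\Sigma$ is affine and $\gamma\ge0$.

#### 1. An open set near every state

Assume $b\ne0$, and denote the mean in $z$ by an overline. Averaging (1) shows that $\partial_t\overline\phi+\overline{K_{rr}(\phi)}$ is a radial harmonic function. Its boundary values are known, so
$$\partial_t\overline\phi=-\overline{K_{rr}(\phi)}+K_{rr}(1)\,\frac{\ln r}{\ln R}.$$
At each radius, $Y=-b\overline\phi$ therefore obeys $\dot Y\ge\frac12Y^2-C|Y|-C$. Choose $Y_0>0$ so that the right side is at least $Y^2/4$ for $Y\ge Y_0$. For $Y_1\ge Y_0$ and $t_1<T_{\max}$ we obtain
$$-b\,\overline\phi(r,t_1)>Y_1\ \text{ for some } r\quad\Longrightarrow\quad T_{\max}\le t_1+4/Y_1. \tag{12}$$
The hypothesis of (12) is an open condition on the initial state.

If a profile has $T_V<\infty$, then Lemma 5(ii) provides, for every $Y_1$, a point $s_0$ and a time $t_1<T_V$ with
$$-b\big(1+\langle V\rangle(s_0,t_1)\big)>Y_1. \tag{13}$$
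Because $\zeta_N$ has a nonzero axial component, the axial mean of $V^N$ at $r=r_N+ws_0$ is exactly $\langle V\rangle(s_0,t)$.

**Proof of Theorem 1(c).** Let $f_0$ be the center of the ball. Choose $\rho'<\rho$ and $T'$ with $\tau(\rho')<T'<T$. If all states at distance less than $\rho-\rho'$ from $f_0$ have $T_{\max}\le T$, we are done. Otherwise one of them has a solution $\Phi$ on $[0,T]$.

Take $V(0)=\rho'\chi p_J$. For large $J$, Lemma 5(i) at $s=0$ gives $T_V\le T'$. Choose $s_0$ and $t_1$ as in (13), with $Y_1=\max(Y_0,4/(T-T'))$.

By (8), the state $\Phi(0)+V^N(0)$ lies in the given ball. By Proposition 3, the axial mean of its solution at $r=r_N+ws_0$ and $t=t_1$ tends to $1+\langle V\rangle(s_0,t_1)$. For large $N$, this state and all states near it satisfy the hypothesis of (12). They all have $T_{\max}\le T$. ∎

#### 2. Density for all affine laws

When $b=0$, the axial mean cannot detect blow-up. We use instead a sequence of nested perturbations concentrated at one point. The argument is valid for every $b$.

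**Lemma 6.** *For each interior point $\mathbf x_0$ there are real $q_J\in X_0$ with $\|q_J\|\le1$ and $q_J(\mathbf x_0)=1$ such that, as $J\to\infty$:*

*(i) $\|fq_J\|\to0$ for $f\in X$ with $f(\mathbf x_0)=0$, uniformly on compact sets of such $f$;*

*(ii) $\|\mathcal G(Mq_J^l)-(n\cdot Mn)q_J^l\|\to0$ for every constant matrix $M$ and integer $l\ge1$.*

*Proof.* Write $\mathbf x_0=(r_0,z_0)$. For large $J$, and $N=N(J)$ to be chosen, set
$$q_J=\chi\big(J(r-r_0)\big)\;p_J\big(2\pi(z-z_0)/L\big)\;p_J\big(\zeta_N\cdot(\mathbf x-\mathbf x_0)\big).$$

For (i), Lemma 2(ii) handles $f-f(r_0,z)$. The remainder has the form $\sum_kc_k(e^{ik(z-z_0)}-1)$ with $\sum|c_k|<\infty$. A fixed shift changes the binomial weights by $o(1)$ in $\ell^1$. So the product of this remainder with the second factor of $q_J$ tends to zero. Uniformity on compact sets follows from $\|q_J\|\le1$.

For (ii), expand the $l$th power of the third factor in harmonics. The zeroth harmonic contributes a term of norm at most $\langle p_J\rangle$, which tends to zero. What remains is a finite sum of terms $f(r)e^{i\zeta\cdot\mathbf x}$ with $\zeta=jNn+O(1)$ and $j\ne0$, for fixed $J$ and $l$. By Lemma 2(i), we can choose $N(J)$ so that their total error is at most $|M|/J$ for all $l\le J$. ∎

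**Proof of Theorem 1(b).** Suppose that every state in the ball of radius $\rho$ about $f_0$ has $T_{\max}>T$. For such a state $f$, with solution $\Phi$, and for a point $\mathbf x_0$, define
$$\lambda(t)=-n\cdot\Sigma(\Phi(\mathbf x_0,t))n,\qquad g(t)=e^{\int_0^t\lambda},\qquad \Gamma(t)=\frac\beta2\int_0^tg,\qquad c(f)=\frac1{\Gamma(T)} .$$
The equation $\dot\psi=\lambda\psi+\beta\psi^2/2$ with $\psi(0)=\alpha$ has the solution
$$\psi(t;\alpha)=\frac{g(t)\alpha}{1-\Gamma(t)\alpha}.$$
So $c(f)$ is the least amplitude for which $\psi$ blows up by time $T$.

On the outer face $\lambda=\gamma$, and $T>\tau(\rho)$ says that $c<\rho$ there. By continuity we can fix an interior point $\mathbf x_0$ with $c(f_0)<\rho$. With this point fixed, $c$ is continuous and positive on the ball.

We claim that
$$c\big(f+\tfrac12c(f)q_J\big)\to\tfrac12c(f)\qquad(J\to\infty). \tag{14}$$
Put $\alpha=c(f)/2$ and $\psi_J=\psi(t;\alpha q_J)$. Since $\Gamma\alpha\le1/2$, this is a power series in $q_J$ with no constant term. It converges in $X$ uniformly in $J$ and $t\le T$. The residual of $\Phi+\psi_J$ is
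$$\partial_t\psi_J+\mathcal G\big(\Sigma(\Phi)\psi_J+\tfrac12\Sigma_1\psi_J^2\big).$$
By Lemma 6(i), replacing $\Phi$ here by $\Phi(\mathbf x_0,t)$ costs $o(1)$. By Lemma 6(ii), the result is
$$\partial_t\psi_J-\lambda\psi_J-\tfrac12\beta\psi_J^2+o(1)=o(1).$$

Hence the solution from $f+\alpha q_J$ exists on $[0,T]$ for large $J$, and its value at $\mathbf x_0$ tends uniformly to $\Phi(\mathbf x_0,t)+\psi(t;\alpha)$. Its functions $\lambda$, $g$ and $\Gamma$ tend respectively to
$$\lambda+\beta\psi(t;\alpha),\qquad \frac g{(1-\Gamma\alpha)^2},\qquad \frac\Gamma{1-\Gamma\alpha}.$$
The last limit proves (14).

Choose $\kappa\in(1/2,1)$ with $c(f_0)<2(1-\kappa)\rho$. Repeated use of (14) gives states $f_j$ with
$$c(f_j)\le\kappa^jc(f_0),\qquad \|f_{j+1}-f_j\|\le\tfrac12\kappa^jc(f_0).$$
They stay in the ball and converge to a point of it. At that point $c=0$, a contradiction. ∎

#### 3. Smooth perturbations of the resting state

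**Proof of Theorem 2.** We construct a layer that emerges from zero at $t=-\infty$, and attach it to $\phi^0$ at a very early time.

Write (9) as $\dot v=\mathcal Av+\mathcal B(v^2)$, where
$$\mathcal Av=\gamma v-(\gamma+a)\langle v\rangle,\qquad \mathcal Bu=\tfrac\beta2u-\tfrac{\beta+b}2\langle u\rangle .$$
The operator $\mathcal A$ equals $\gamma$ on functions of mean zero and $-a$ on constants. Define
$$U_1=p_J-\langle p_J\rangle,\qquad U_j=(j\gamma-\mathcal A)^{-1}\mathcal B\sum_{l=1}^{j-1}U_lU_{j-l}\quad(j\ge2).$$
The operators in this recursion are combinations of the identity and the mean, with bounded coefficients. Comparison with the Catalan recursion gives
$$\|U_j\|_\infty\le C^{j-1},\qquad \|U_j\|_2\le C^{j-1}\|U_1\|_2,\qquad \|U_j\|_{C^m}\le C_{m,J}^{\,j},$$
where $C$ is independent of $J$.

Put $U(\varepsilon)=\sum_j\varepsilon^jU_j$. Since $U_1(0)\ge1/2$, we can fix a small $\varepsilon>0$, independent of $J$, such that
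$$\max U(\varepsilon)\ge\varepsilon/4,\qquad \|U(\varepsilon)\|_\infty\le1,\qquad \|U(\varepsilon)\|_2\le\|U_1\|_2 .$$
By Lemma 5(i), we can then fix $J$ so that the solution of (9) from $U(\varepsilon)$ blows up.

For $t\le0$, the function $V(s,\cdot,t)=U(\varepsilon\chi(s)e^{\gamma t})$ solves (9). For each $m$, its series converges in $C^m$ when $t$ is sufficiently negative, and this regularity persists. So $V$ is a smooth profile, and its forward continuation has $T_V<\infty$. Choose $s_0$ and $t_1$ as in (13), with $Y_1=Y_0$. For every $m$,
$$\|V(t)\|_{C^m}\le C_me^{\gamma t}\qquad(-\infty<t\le t_1).$$

Fix $m$ and define $t_N$ by $e^{\gamma t_N}=N^{m+1}$. Start a solution $\phi$ at time $-t_N$ from $\phi^0+V^N(-t_N)$. The perturbation has $C^m$ norm at most $CN^me^{-\gamma t_N}=C/N$.

Since $\phi^0$ is smooth, (10) and Lemma 2(ii) give $\|\mathcal R_N(t)\|\le Cwe^{\gamma t}$. The error $u=\phi-\phi^0-V^N$ starts from zero and satisfies
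$$\dot u=\mathcal Lu-\mathcal G\big(\Sigma_1(V^Nu+\tfrac12u^2)\big)-\mathcal R_N .$$
Apply (7) with $\Lambda=\gamma+\gamma/(12(m+1))$, and put $E=e^{-\Lambda t}\|u\|$. As long as $t\le t_1$ and $\|u\|\le e^{\gamma t}$,
$$E(t)\le Cwe^{(\Lambda-\gamma)t_N}+C\int_{-t_N}^te^{\gamma t'}E(t')\,dt' .$$
The first term equals $CN^{-1/12}$, and $e^{\gamma t'}$ is integrable on $(-\infty,t_1]$. Gronwall's inequality gives $E\le CN^{-1/12}$.

For large $N$ this improves the assumed bound on $u$. So the solution reaches time $t_1$, and $u(t_1)\to0$. By (12) and (13), it blows up.

It remains to prove the asymptotic formula. The upper bound follows from Theorem 1(b) and (2). For the lower bound, fix any $\Lambda>\gamma$ and start within distance $\rho$ of $\phi^0$. Estimate (7) and Duhamel's formula give $\|\phi-\phi^0\|\le2C_\Lambda\rho e^{\Lambda t}$ for as long as $\rho e^{\Lambda t}$ is below a fixed small constant. Hence $T_{\max}\ge\Lambda^{-1}\ln(1/\rho)-C'_\Lambda$. Letting $\rho\to0$ and then $\Lambda\to\gamma$ completes the proof. ∎

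### G. Influence of higher-order terms

**Proof of Theorem 3.** Since $P(0)=0$ and $P'(0)=\gamma>0$, there is $H>0$ with $P>0$ on $(0,H]$.

Let $0<\rho<H$, and take $V(0)=\rho\chi p_J$ with $J$ large. There is a time $t_1<T_V$ with $\|V(t_1)\|_\infty>H$. If $T_V<\infty$ this holds because $V$ is unbounded, and otherwise it follows from Lemma 4.

Attach this layer to any global solution $\Phi$. The function $V^N$ takes every value of $V$. For large $N$, Proposition 3 therefore gives a solution that starts within $\rho$ of $\Phi(0)$ and satisfies
$$|\phi_N-\Phi|>H\qquad\text{and}\qquad|\phi_N-1|>H$$
at time $t_1$, at a point with $r\ge R-3w$. Since $\rho$ is arbitrary, $\Phi$ is not Lyapunov stable.

Let $O_j$ be the set of states whose solution has $|\phi-1|>H$ at some time and at some point with $r>R-1/j$. This set is open, and we have just shown that its closure contains every state with a global solution. So the union of $O_j$ with the interior of $\{T_{\max}<\infty\}$ is open and dense.

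The intersection of these unions over $j$ is residual, and any global solution starting in it starts in every $O_j$. The corresponding times tend to infinity, because the solution is uniformly continuous on bounded time intervals and equals one on $r=R$. Its orbit is not equicontinuous, and hence not precompact in $C(\Omega)$. ∎

## III. CONCLUSION

For affine conductivity laws, the sign of $\gamma$ separates a locally stable resting state from dense finite-time blow-up. Nilpotency of $\Sigma_1$ does not prevent this, because the threshold involves its symmetric part, whose eigenvalues in (3) are $\pm\sigma h(x^2+y^2)/2$. When (4) holds, a stable cycle of the reduced amplitude equation of [2] cannot represent a stable solution of (1) in $\mathcal M$.

The time scales are short. The estimates for myelinated axons in [2] correspond to $\gamma\approx0.05$, with a time unit of about $10^{-10}$ s. By (2), every state then lies within one millionth of the resting potential of a state that blows up within about 30 ns.

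Our results concern axisymmetric, axially periodic fields with clamped faces. Genericity is proved in the Wiener norm, while smallness with arbitrarily many derivatives is proved only at the resting state. We do not know whether blow-up is generic in $C^\infty$, or whether it occurs on an open dense set when $b=0$. For $\gamma<0$ we have proved only local stability.

The destabilizing layers are very thin. Ionic diffusion or a molecular cutoff, both absent from (1), could therefore change the outcome. Theorem 3 shows that, when $\gamma>0$, further powers of the potential in the conductivity cannot stabilize any solution.

## APPENDIX

### A. Proof of Lemma 1

Fix an axial wave number $k$. For functions on $I$ put $\|u\|_k=\|u'\|_2+(1+|k|)\|u\|_2$. On fields $u(r)e^{ikz}$, the sesquilinear form associated with the second hypothesis is bounded in this norm. By Poincaré's inequality it is coercive on $H^1_0(I)$. Both bounds are uniform in $k$.

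We need two estimates. First, extension to $\mathbb R$ and Carlson's inequality $\|\hat u\|_1^2\le C\|u\|_2\|u'\|_2$ give
$$\|u\|_A\le C\|u\|_2^{1/2}\|u\|_{H^1}^{1/2}\le C(1+|k|)^{-1/2}\|u\|_k. \tag{A1}$$
Second, for $g\in C^1(I)$, $u\in H_0^1(I)$ and $\zeta=(\xi,k)$,
$$\Big|\int_Ig\,e^{i\xi r}u^*\,r\,dr\Big|\le\frac{C\|g\|_{C^1}}{1+|\zeta|}\,\|u\|_k. \tag{A2}$$
This follows from the Cauchy–Schwarz inequality, after one integration by parts if $|\xi|>1+|k|$.

Consider $F=Me^{i\zeta\cdot\mathbf x}$ with $|M|\le1$. Set $q(r)=\zeta\cdot M\zeta/\zeta\cdot S(r)\zeta$, and $q=0$ if $\zeta=0$. By the first hypothesis, $q$ is bounded in $C^3$ uniformly in $\zeta$. The terms quadratic in $\zeta$ cancel, so
$$\mathcal D\big((M-Sq)e^{i\zeta\cdot\mathbf x}\big)=g\,e^{i\zeta\cdot\mathbf x},\qquad \|g\|_{C^1}\le C(1+|\zeta|).$$

We seek $v=(qe^{i\xi r}+u)e^{ikz}$. The function $u$ must solve $\mathcal D(Sue^{ikz})=ge^{i\zeta\cdot\mathbf x}$ and equal $-qe^{i\xi r}$ at the endpoints. These boundary values have a piecewise linear extension, supported within $O(1/(1+|k|))$ of the endpoints, whose $k$-norm is at most $C(1+|k|)^{1/2}$. The Lax–Milgram theorem and (A2) give a solution with $\|u\|_k\le C(1+|k|)^{1/2}$. By (A1), $\|v\|\le C$ uniformly in $\zeta$.

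For fixed $k$, the Lax–Milgram theorem also shows that $v$ depends continuously on $\xi$ in $H^1$, and hence in $X$. A general $F$ has the form $\sum_k\int M_k(\xi)e^{i\zeta\cdot\mathbf x}d\xi$ with $\sum_k\int|M_k|\le C\|F\|$. Superposition proves existence and the bound.

For uniqueness, each axial coefficient of a homogeneous solution satisfies an ordinary differential equation with smooth coefficients and nonvanishing leading coefficient $S_{rr}$. It is therefore smooth on $I$, and coercivity makes it zero. ∎

### B. Proof of Lemma 2

(i) Let $u\in X_0$ be the difference to be estimated. Then $\Delta u=ge^{i\zeta\cdot\mathbf x}$, where $g$ is compactly supported in $(1,R)$ and
$$\|g\|_{C^3}\le C|M|\,|\zeta|\,\|f\|_{C^5}.$$
The function $u_1=|\zeta|^{-2}ge^{i\zeta\cdot\mathbf x}$ satisfies the required bound. Moreover $\Delta(u+u_1)=g_1e^{i\zeta\cdot\mathbf x}$ with $\|g_1\|_{C^1}\le C|M|\,\|f\|_{C^5}$. Coercivity, (A2) and (A1) give the same bound for $u+u_1$.

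(ii) Multiplication by $\chi_1((r-r_0)/w)$ has norm at most $\|\hat\chi_1\|_1$, for every $w$. If $f$ is smooth, write $f=(r-r_0)f_1$ with $f_1$ smooth. The product is then $wf_1\chi_2((r-r_0)/w)$, where $\chi_2(s)=s\chi_1(s)$, and its norm is $O(w)$.

Smooth functions vanishing on $r=r_0$ are dense among all elements of $X$ that vanish there: approximate in $X$ and subtract the trace. The uniform operator bound now gives convergence for every such $f$, uniformly on compact sets. ∎
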